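\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt,arc=2pt,left=4pt,right=4pt,top=4pt,bottom=4pt}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{A One-Gadget Hardness Proof for\\ Stable Matching with Deviators and Conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching is \emph{deviator-stable} if no blocking pair contains a member of a given set of agents, the \emph{deviators}. Glitzner, Kwanashie and Manlove proved that it is {\sf NP-complete} to decide whether a {\sc Stable Marriage} instance has a deviator-stable perfect matching, even when every preference list has length at most 3 and the deviators all lie on one side. Their reduction from satisfiability wires together two kinds of eight-agent gadgets.

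We give a simpler proof of this theorem, with all of its restrictions. We reduce from three-dimensional matching with at most three triples per element, and the only gadget is a path on four agents. A variant shows that deciding whether a {\sc Stable Roommates} instance has a deviator-stable matching of any size is {\sf NP-complete} for lists of length at most 3, where the same authors needed length 5. It also recovers their result for complete lists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the {\sc Stable Marriage} ({\sc smi}) and {\sc Stable Roommates} ({\sc sri}) problems of Gale and Shapley \cite{GS}, agents rank their acceptable partners, and the goal is to pair them up so that no two would rather be with each other. In {\sc smi} the agents form two sides, and a stable matching always exists. All stable matchings have the same size \cite{GSot}, so one run of the Gale--Shapley algorithm tells us whether stability is compatible with matching everybody. In {\sc sri} there are no sides and a stable matching may fail to exist, but Irving's algorithm \cite{Irving} decides efficiently whether one does.

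Glitzner, Kwanashie and Manlove \cite{GKM} studied markets in which only some agents, the \emph{deviators}, would take the first step towards breaking a matching. The others are \emph{conformists}, and a blocking pair of two conformists is tolerated. This leads to the following question.

\textbf{Question:} Can everybody be matched so that no blocking pair contains a deviator?

The main theorem of \cite{GKM} says that this question is {\sf NP-complete}, already for {\sc smi} instances with lists of length at most 3 and with all deviators on one side. The other hardness results for deviators in that paper are derived from it, so it is worth having a proof that shows at a glance where the difficulty comes from.

\textbf{Question:} How can a deviator express a hard constraint?

Our answer rests on one observation. If a deviator is matched to its third choice, then its first and second choices must both have partners whom they prefer to it. Suppose that each of them has only one such partner available. Then matching the deviator to its third choice uses up three specified agents at once, just as selecting a triple does in three-dimensional matching.

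\subsection{Our Contributions}

We turn this observation into a new proof of \cite[Theorem 3.1]{GKM}, stated below as Theorem~\ref{thm:smi}. The original proof uses an eight-agent variable gadget, an eight-agent clause gadget and a four-case rule for connecting them. It lists the five perfect matchings of the two gadgets, examines their blocking pairs, and relies on every perfect matching of the whole instance being composed of these. Our proof has one gadget with four agents, attached directly to the elements of a triple. It needs no mechanism for keeping truth values consistent and no classification of perfect matchings. The only hardness result it assumes is the textbook one for three-dimensional matching with bounded occurrences.

The same gadget handles {\sc sri} without a size requirement (Theorem~\ref{thm:sri}). Here we recover \cite[Theorem 3.5]{GKM} and lower its bound on the list length from 5 to 3. Lists of length at most 2 can be handled in polynomial time \cite[Theorem 6.1]{GKM}, so the bound 3 is best possible unless ${\sf P}={\sf NP}$.

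\subsection{Structure of the Paper}

Section~\ref{sec:background} contains the definitions and credits earlier work. Section~\ref{sec:hard} proves the main theorem and then adapts the proof to roommates. Section~\ref{sec:conclusion} compares the results with those of \cite{GKM}.

\section{Background}
\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[Instances and Matchings]
An {\sc sri} \emph{instance} is a finite set of agents, each with a strictly ordered \emph{preference list} of other agents, written best first. We require that $a$ lists $b$ exactly when $b$ lists $a$, and then call $\{a,b\}$ \emph{acceptable}. The lists are \emph{complete} if all pairs are acceptable. An {\sc smi} \emph{instance} is an {\sc sri} instance whose agents split into two \emph{sides} such that every acceptable pair meets both sides. A \emph{matching} is a set of disjoint acceptable pairs. It is \emph{perfect} if it covers all agents.
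\end{definition}

\begin{definition}[Deviator-Stability]
An acceptable pair \emph{blocks} a matching $M$ if each of its two agents is unmatched in $M$ or prefers the other to its partner in $M$. Given a set $D$ of agents, the \emph{deviators}, $M$ is \emph{deviator-stable} if no pair that blocks $M$ contains an agent of $D$.
\end{definition}

We study two decision problems, under the names given to them in \cite{GKM}.

\begin{problemBox}
{\sc 0-Deviator-Perfect-smi-Dec} \\
\textbf{Input:} An {\sc smi} instance that has a perfect matching, and a set $D$ of deviators. \\
\textbf{Question:} Is some perfect matching deviator-stable?
\end{problemBox}

\begin{problemBox}
{\sc 0-Deviator-sri-Dec} \\
\textbf{Input:} An {\sc sri} instance and a set $D$ of deviators. \\
\textbf{Question:} Is some matching deviator-stable?
\end{problemBox}

Both problems lie in {\sf NP}, since a proposed matching can be tested against every acceptable pair. Our reductions start from the following problem, which is {\sf NP-complete} \cite[Problem SP1]{GJ}.

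\begin{problemBox}
{\sc 3dm-3} \\
\textbf{Input:} Disjoint sets $X,Y,Z$, each of size $n$, and a set $T\subseteq X\times Y\times Z$ such that every element lies in at most three triples of $T$. \\
\textbf{Question:} Does $T$ contain an \emph{exact cover}, that is, $n$ pairwise disjoint triples?
\end{problemBox}

\subsection{Related Work}

Theorem~\ref{thm:smi} is due to Glitzner, Kwanashie and Manlove \cite{GKM}, and theirs is the simplest earlier proof that we know. They reduce from {\sc (2,2)-e3-sat}, a bounded-occurrence form of {\sc 3-sat}, building on constructions of Kwanashie \cite[Theorem 5.3.1]{Kwanashie} and of Bir\'o, Manlove and Mittal \cite{BMM}. They also report that a reduction of Gupta et al.\ \cite{Gupta} can be reanalysed to give hardness, though not for lists of length at most 3 \cite[Remark 3.3]{GKM}.

In two neighbouring models, the permission to block is given to pairs rather than to agents. Askalidis et al.\ \cite[Theorem 4.2]{Askalidis} showed that deciding the existence of a perfect \emph{socially stable} matching is {\sf NP-complete} for lists of length at most 3. That model is more general, so its hardness does not directly give Theorem~\ref{thm:smi}. Cechl\'arov\'a and Fleiner \cite{CF} proved hardness for {\sc sri} with \emph{free edges}. According to \cite[Remark 3.6]{GKM}, their reduction also yields the hardness of {\sc 0-Deviator-sri-Dec}. We have not examined the list lengths in \cite{CF}, and we compare our bound only with that of \cite{GKM}.

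Several of our ingredients have appeared before. An agent whose last choice signals a selection, and thereby constrains the agents higher on its list, occurs in the clause gadgets of \cite{GKM} and in the edge gadgets of \cite{Gupta}. Three-dimensional matching was used to prove hardness for three-dimensional stable matching by Ng and Hirschberg \cite{NH} and, with bounded occurrences, by Ostrovsky and Rosenbaum \cite{OR}. The cyclic triangle in Section~\ref{sec:sri} goes back to the unsolvable example in \cite{GS}, and \cite[Theorem 3.5]{GKM} also uses such triangles to force agents to be matched. Our contribution is to let one deviator represent a whole triple, which makes separate variable and clause gadgets unnecessary.

\section{A Single Deviator Encodes a Triple}
\label{sec:hard}

\subsection{Perfect Matchings in Bipartite Instances}
\label{sec:smi}

\begin{theorem}[{\cite[Theorem 3.1]{GKM}}]
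\label{thm:smi}
{\sc 0-Deviator-Perfect-smi-Dec} is {\sf NP-complete}, even when every preference list has length at most 3 and all deviators lie on the same side.
\end{theorem}

\begin{proof}
Given an instance $(X,Y,Z,T)$ of {\sc 3dm-3}, we build an {\sc smi} instance $I$. Every element of $X\cup Y\cup Z$ is an agent, and so is a copy $x'$ of each $x\in X$. For each triple $t=(x,y,z)\in T$ we add four agents with the following lists (see Figure~\ref{fig:gadget}):
\begin{align*}
d_t &: \; p_t \;\; q_t \;\; x \\
p_t &: \; y \;\; d_t \\
q_t &: \; z \;\; d_t \;\; r_t \\
r_t &: \; q_t \;\; x'
\end{align*}
Each element, and each copy, ranks in any order the agents that list it. There is one such agent for each triple containing the element, so all lists have length at most 3. The agents $d_t$ and $r_t$ form one side together with $Y\cup Z$, and the remaining agents form the other. The deviators are the agents $d_t$, so they all lie on the same side.

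\begin{figure}[!tbh]
\centering
\begin{tikzpicture}[
  ag/.style={circle,draw,minimum size=8mm,inner sep=0pt},
  el/.style={rectangle,draw,minimum size=7mm,inner sep=0pt},
  rk/.style={font=\scriptsize}]
\node[ag] (p) at (0,0) {$p_t$};
\node[ag,fill=black!15] (d) at (2.6,0) {$d_t$};
\node[ag] (q) at (5.2,0) {$q_t$};
\node[ag] (r) at (7.8,0) {$r_t$};
\node[el] (y) at (0,-1.9) {$y$};
\node[el] (x) at (2.6,-1.9) {$x$};
\node[el] (z) at (5.2,-1.9) {$z$};
\node[el] (xc) at (7.8,-1.9) {$x'$};
\draw[line width=1.6pt] (p) -- node[rk,above,pos=0.12]{2} node[rk,above,pos=0.88]{1} (d);
\draw (d) -- node[rk,above,pos=0.12]{2} node[rk,above,pos=0.88]{2} (q);
\draw[line width=1.6pt] (q) -- node[rk,above,pos=0.12]{3} node[rk,above,pos=0.88]{1} (r);
\draw[dashed] (p) -- node[rk,right,pos=0.2]{1} (y);
\draw[dashed] (d) -- node[rk,right,pos=0.2]{3} (x);
\draw[dashed] (q) -- node[rk,right,pos=0.2]{1} (z);
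\draw[dashed] (r) -- node[rk,right,pos=0.2]{2} (xc);
\end{tikzpicture}
\caption{The gadget for $t=(x,y,z)$. Numbers are ranks, and the deviator is shaded. A selected triple uses the dashed edges, and an unselected triple uses the bold ones.}
\label{fig:gadget}
\end{figure}

\begin{claim}
\label{claim:smi}
$T$ contains an exact cover if and only if $I$ has a deviator-stable perfect matching.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:smi}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Let $S$ be an exact cover. For each $t=(x,y,z)\in T$, take the pairs
\[
\{d_t,x\},\ \{p_t,y\},\ \{q_t,z\},\ \{r_t,x'\}\quad\text{if } t\in S,
\qquad\qquad
\{d_t,p_t\},\ \{q_t,r_t\}\quad\text{if } t\notin S.
\]
Every element lies in exactly one triple of $S$, so these pairs form a perfect matching. If $t\notin S$, then $d_t$ has its first choice. If $t\in S$, then $d_t$ prefers only $p_t$ and $q_t$ to its partner, and both of them have their first choices. Hence no deviator is in a blocking pair.

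Conversely, let $M$ be a deviator-stable perfect matching. Each $x\in X$ is matched to $d_t$ for some triple $t$ containing $x$. Let $S$ consist of these $n$ triples, which have distinct elements in $X$. For $t=(x,y,z)\in S$, the deviator $d_t$ prefers both $p_t$ and $q_t$ to its partner. Neither of them blocks with $d_t$, so each has a partner that it prefers to $d_t$. This forces $\{p_t,y\}\in M$ and $\{q_t,z\}\in M$. Since $y$ and $z$ have only one partner each, no other triple of $S$ contains either of them. Thus $S$ is an exact cover.
\end{proof}

Finally, the problem requires its input to have a perfect matching, which we test in polynomial time \cite{HK}. If $I$ has one, we output $I$. Otherwise $T$ contains no exact cover, by Claim~\ref{claim:smi}, and we output a fixed no-instance: a path $a,b,c,e$ in which $b$ and $c$ rank each other first and $b$ is the only deviator. Its unique perfect matching is blocked by $\{b,c\}$.
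\end{proof}

In an instance that has a perfect matching, the maximum-cardinality matchings are exactly the perfect ones. This gives the hardness of the associated optimisation problems, as in \cite{GKM}.

\begin{corollary}
Under the restrictions of Theorem~\ref{thm:smi}, it is {\sf NP-hard} to minimise, over all maximum-cardinality matchings, either the number of blocking pairs that contain a deviator or the number of deviators in blocking pairs. It is {\sf NP-hard} even to decide whether the minimum is 0.
\end{corollary}

\subsection{Matchings of Any Size in Roommates Instances}
\label{sec:sri}

The converse direction of Claim~\ref{claim:smi} used perfection only to ensure that the agents of $X$ are matched. In a roommates instance, triangles can do this job. The agents $r_t$ and $x'$, which served only to complete the perfect matching, can then be dropped.

\begin{theorem}
\label{thm:sri}
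{\sc 0-Deviator-sri-Dec} is {\sf NP-complete} when every preference list has length at most 3. It is also {\sf NP-complete} when the lists are complete.
\end{theorem}

\begin{proof}
Given an instance $(X,Y,Z,T)$ of {\sc 3dm-3}, we build an {\sc sri} instance $J$. Its agents are the elements of $Y\cup Z$, three agents $d_t,p_t,q_t$ for each $t\in T$, and three agents $x^1,x^2,x^3$ for each $x\in X$, with superscripts read modulo 3. Number the triples containing each $x\in X$. If $t=(x,y,z)$ is the $i$th triple containing $x$, the lists are
\begin{align*}
d_t &: \; p_t \;\; q_t \;\; x^i \\
p_t &: \; y \;\; d_t \\
q_t &: \; z \;\; d_t \\
x^i &: \; d_t \;\; x^{i+1} \;\; x^{i+2}
\end{align*}
If $x$ has no $i$th triple, the list of $x^i$ is just $x^{i+1}\;x^{i+2}$. Each element of $Y\cup Z$ again ranks in any order the agents that list it. The deviators are all agents $d_t$ and $x^i$. Every list has length at most 3.

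\begin{claim}
\label{claim:sri}
If $T$ contains an exact cover, then $J$ has a deviator-stable matching that covers all deviators. If $J$ has a deviator-stable matching, then $T$ contains an exact cover.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:sri}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Let $S$ be an exact cover. For $t\notin S$, take $\{d_t,p_t\}$. For $t=(x,y,z)\in S$, where $t$ is the $i$th triple containing $x$, take $\{d_t,x^i\}$, $\{p_t,y\}$, $\{q_t,z\}$ and $\{x^{i+1},x^{i+2}\}$. These pairs form a matching that covers all deviators. As in Claim~\ref{claim:smi}, no $d_t$ is in a blocking pair. Any other blocking pair containing a deviator would lie inside a triangle $\{x^1,x^2,x^3\}$. But in each triangle one agent has its first choice and the other two are matched together.

Conversely, let $M$ be deviator-stable. Suppose that, for some $x\in X$, none of $x^1,x^2,x^3$ is matched outside their triangle. Then some $x^j$ is unmatched, and $x^{j-1}$ is unmatched or has its last choice $x^{j+1}$. So the deviators $x^{j-1}$ and $x^j$ block $M$, a contradiction. Hence for each $x\in X$ we can pick a triple $t=(x,y,z)$ such that $d_t$ is matched to its last choice. As in Claim~\ref{claim:smi}, this forces $\{p_t,y\}\in M$ and $\{q_t,z\}\in M$, so the $n$ triples picked are pairwise disjoint.
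\end{proof}

This proves the first statement. For the second, we complete the lists as in \cite{GKM}: let $J'$ arise from $J$ by appending all missing agents to the end of each list, in any order.

If $T$ contains an exact cover, the matching from Claim~\ref{claim:sri} remains deviator-stable in $J'$, because every deviator prefers its partner to all appended agents. Conversely, let $M'$ be deviator-stable in $J'$, and obtain $M$ from it by deleting the pairs that are not acceptable in $J$. An agent who loses its partner in this way prefers everybody on its original list to that partner. So every pair that blocks $M$ in $J$ also blocks $M'$ in $J'$. Hence $M$ is deviator-stable in $J$, and $T$ contains an exact cover by Claim~\ref{claim:sri}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A deviator with three acceptable partners is enough to express the selection of a triple, and this accounts for the hardness of deviator-stability in both the marriage and the roommates setting. Table~\ref{table:results} compares the two approaches.

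\begin{table}[!tbh]
\centering
\small
\caption{Comparison with \cite{GKM}. Here $d$ is the maximum list length. Both problems are solvable in polynomial time for $d\leq 2$ \cite[Section 6]{GKM}.}
\label{table:results}
\medskip
\begin{tabular}{l l l}
\toprule
 & Glitzner et al.\ \cite{GKM} & This paper \\
\midrule
Source problem & {\sc (2,2)-e3-sat} & {\sc 3dm-3} \\
Gadgets for the main theorem & two, with 8 agents each & one, with 4 agents \\
Hardness for {\sc smi}, perfect matchings & $d\leq 3$, deviators on one side & the same \\
Hardness for {\sc sri}, any size & $d\leq 5$, or complete lists & $d\leq 3$, or complete lists \\
\bottomrule
\end{tabular}
\end{table}

Our reductions use at least one deviator per triple. They therefore leave untouched the question, raised in \cite{GKM}, of whether the deviator problems are fixed-parameter tractable in the number of deviators alone.

\end{document}
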